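# Learning a Ranking from Human Feedback without Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner that must order $k$ items by their latent utilities, with tolerance $\varepsilon$ and confidence $1-\delta$. Feedback comes from a random utility model whose noise is unknown and has variance at most $V$. For log-concave noise, Alovisetti, Mussi and Metelli (2026) determined the sample complexity up to logarithmic factors. We remove both log-concavity and the logarithmic gaps. Under *full-ranking* feedback, the minimax rate is $V\varepsilon^{-2}\log(k/\delta)$, with or without a shape constraint on the noise. Under *winner-only* feedback, the dependence on the minimum winning probability is $P_{\min}^{-1}$ for log-concave noise, $P_{\min}^{-2}$ for unimodal noise, and $P_{\min}^{-4}$ for arbitrary noise. In each case, our upper and lower bounds agree up to universal constants. We also give an algorithm for *top-$m$* feedback in all three classes, and prove that it is optimal up to constants in the first two.

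## 1 Introduction

Systems that learn from people often observe preferences but never the scores behind them. A Random Utility Model (RUM) describes this situation. The evaluator adds independent noise to the utility of each item and reports some part of the resulting order.

Alovisetti et al. (2026) asked how many reports are needed to order every pair of items whose utilities differ by at least $\varepsilon$. They studied Full-Ranking (FR) and Winner-Only (WO) feedback under unknown log-concave noise, and showed that the cost of WO feedback is inversely proportional to the minimum winning probability $P_{\min}$. They left open whether log-concavity can be relaxed, and what happens for feedback between FR and WO.

Log-concavity excludes heavy tails, and also evaluators who are usually accurate but occasionally make a gross error. Weak items win mostly through large noise values, so this restriction bears directly on the hardest part of the problem. This leads to our question:

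> How many ordinal signals are needed to learn the utility ranking when a variance bound is all that is known about the noise?

The table summarizes our answer, in units of $V/\varepsilon^2$. Our entries hold for $\varepsilon\le\sqrt V/6$ and $\delta\le1/4$. For WO feedback, they are worst cases over $P_{\min}\ge q$, where $k\ge3$ and $q\le1/(20k)$.

| Feedback | Noise | Previous lower bound | Previous upper bound | This paper |
|---|---|---|---|---|
| FR | log-concave | $\log\frac1\delta$ | $\log\frac{Vk}{\varepsilon^2\delta}$ | $\Theta(\log\frac k\delta)$ |
| FR | arbitrary | $\log\frac1\delta$ | none | $\Theta(\log\frac k\delta)$ |
| WO | log-concave | $q^{-1}\log\frac1\delta$ | $q^{-1}\log\frac{Vk}{q\varepsilon^2\delta}$ | $\Theta(q^{-1}\log\frac k\delta)$ |
| WO | unimodal | $q^{-1}\log\frac1\delta$ | none | $\Theta(q^{-2}\log\frac k\delta)$ |
| WO | arbitrary | $q^{-1}\log\frac1\delta$ | none | $\Theta(q^{-4}\log\frac1\delta)$ |

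The previous bounds are those of Alovisetti et al. (2026, Theorems 1–4). Our contributions are the following.

- **Arbitrary Noise.** We relate utility gaps to observable probabilities using only the variance bound (Lemma 1).
- **One Algorithm for All List Lengths.** Our algorithm handles top-$m$ feedback for every $m$. It knows neither the noise distribution nor how often items are listed (Theorem 2).
- **Matching Lower Bounds.** The exponents $1$, $2$, $4$ and the logarithms in the table are necessary, even if the noise distribution is known (Theorem 3).
- **No $\log k$ Factor for Arbitrary Noise.** Under WO feedback, only a few items can be close to the worst case simultaneously. This removes the cost of a union bound (Lemma 4 and Theorem 5).

Appendix A reviews earlier work and identifies the ideas we take from it.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are natural, and the constants in $O$, $\Omega$ and $\Theta$ are universal. The Kullback–Leibler divergence is $D_{\rm KL}$, and $d(x,y)$ is the divergence between Bernoulli distributions with means $x$ and $y$.

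**Noise classes.** Fix $V>0$. A *noise distribution* is a centered, absolutely continuous probability measure $\nu$ on $\mathbb R$ with variance at most $V$. Its density and distribution function are $f$ and $F$. It is *unimodal* if $f$ can be chosen non-decreasing up to some point and non-increasing after it. We consider the classes
$$\mathcal N_1\ (\text{log-concave})\ \subset\ \mathcal N_2\ (\text{unimodal})\ \subset\ \mathcal N_4\ (\text{all noise distributions}).$$
The index $\alpha\in\{1,2,4\}$ will be the exponent in the sample complexity.

## 3 Problem Formulation

An *instance* is a pair $(\nu,\mathbf u)$, where $\nu$ is a noise distribution, $\mathbf u\in\mathbb R^k$, and $k\ge2$.

### 3.1 Feedback-generation Process

In each round, fresh independent variables $N_1,\dots,N_k\sim\nu$ are drawn, and item $i$ receives the value $U_i=u_i+N_i$. Under **top-$m$ feedback**, the learner sees the ordered list of the $m$ items with the largest values. Ties have probability zero. WO feedback is the case $m=1$ and FR feedback is the case $m=k$, which is equivalent to $m=k-1$. We set
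$$\ell:=k-m+1.$$

Let $v_i$ be the probability that item $i$ is listed. When $m=1$, this is the winning probability $P_i$, and $P_{\min}:=\min_iP_i$.

### 3.2 The PAC Objective

Following Alovisetti et al. (2026), a ranking is *$\varepsilon$-accurate* if it places $i$ before $j$ whenever $u_i-u_j\ge\varepsilon$. An algorithm consists of an almost surely finite stopping time $T$ and a ranking computed from the first $T$ signals. It is *$(\varepsilon,\delta)$-PAC* on a set of instances if, on each of them, its output is $\varepsilon$-accurate with probability at least $1-\delta$.

**Definition 1 (Minimax sample complexity).** Let $\mathcal I$ be the set of instances with $\nu\in\mathcal N_\alpha$ and $\min_iv_i\ge q>0$ under top-$m$ feedback. Then $T^\star_{\alpha,m}(q)$ is the infimum of $\sup_{\mathcal I}\mathbb E[T]$ over all algorithms that are $(\varepsilon,\delta)$-PAC on $\mathcal I$.

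## 4 Full-Ranking and Top-$m$ Feedback

This section treats all list lengths together. We relate utility gaps to pairwise statistics, build an algorithm on this relation, and then give lower bounds.

### 4.1 Observability Assumption

A signal *reveals* the pair $\{i,j\}$ if it lists at least one of the two items. In that case the learner knows which has the larger value. Define
$$W_{ij}:=\mathbb P[i\text{ is listed and }U_i>U_j],\qquad p_{ij}:=W_{ij}+W_{ji},\qquad p:=\min_{i\ne j}p_{ij}.$$
We assume that $p>0$. Some such condition is needed, since exchanging the utilities of a pair that is never revealed does not change the law of the feedback.

We always have $p\ge\min_iv_i$, and $p=1$ under FR feedback. Under WO feedback, $p$ is the sum of the two smallest winning probabilities. Thus $p\ge2P_{\min}$, and our guarantees remain finite even if one item never wins.

### 4.2 The Resolution Factor

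Let
$$\eta:=\frac1{100}\min\Big\{1,\frac{\varepsilon}{\sqrt V}\Big\}.$$

**Lemma 1 (Resolution bound).** *Let $\nu\in\mathcal N_\alpha$ and $m\in[k]$. If $u_i\ge u_j$, then $W_{ij}\ge W_{ji}$ and $v_i\ge v_j$. If $u_i-u_j\ge\varepsilon$, then*
$$W_{ij}-W_{ji}\ \ge\ \eta\,p_{ij}^{(\alpha+1)/2}.$$

The proof is in Appendix B.1. A utility advantage can help $i$ in two ways. First, it can lift $i$ over the cut-off set by the other items. This requires noise density near the cut-off, which a shape constraint provides. Second, it can lift $i$ over $j$. This requires two noise values to fall within $\varepsilon$ of each other, which bounded variance alone guarantees, though with a smaller probability.

### 4.3 The Pair-Rank Algorithm

The inputs are $\alpha$, $V$, $\varepsilon$ and $\delta$.

**Stopping rule.** Set $h:=\lceil6\log(2\ell/\delta)\rceil$. In a *pilot phase*, observe signals until the first time $\tau$ at which every pair has been revealed at least $h$ times. Put $\hat p:=h/(2\tau)$. Then observe
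$$n:=\Big\lceil\frac{2^{14}}{\eta^2}\Big(\hat p^{-\alpha}\log\frac{16\ell^2}{\delta}+\log\frac{16k^2}{\delta}\Big)\Big\rceil\tag{1}$$
further signals, and stop at $T=\tau+n$.

**Output recommendation.** Among the last $n$ signals, let $n_{ij}$ count those in which $i$ is listed and is ahead of $j$. Let $r_{ij}:=n_{ij}+n_{ji}$. Draw an edge $i\to j$ if $r_{ij}>0$ and
$$\hat\theta_{ij}:=\frac{n_{ij}-n_{ji}}{r_{ij}}\ >\ \gamma_{ij}:=\frac\eta2\Big(\frac{r_{ij}}{2n}\Big)^{(\alpha-1)/2}.$$
Output a topological order of this graph, or any ranking if it has a cycle.

**Theorem 2 (Sample complexity upper bound for Pair-Rank).** *Let $\alpha\in\{1,2,4\}$, $m\in[k]$, $\varepsilon>0$ and $\delta\in(0,1)$. On every instance with $\nu\in\mathcal N_\alpha$ and $p>0$, Pair-Rank is $(\varepsilon,\delta)$-PAC and*
$$\mathbb E[T]=O\left(\max\Big\{1,\frac V{\varepsilon^2}\Big\}\Big(\frac1{p^\alpha}\log\frac\ell\delta+\log\frac k\delta\Big)\right).$$

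The proof is in Appendices B.2 and B.3. For log-concave noise and $m=1$, this improves Theorem 3 of Alovisetti et al. (2026) in two ways. The logarithm no longer depends on $V/(P_{\min}\varepsilon^2)$, and $P_{\min}$ is replaced by $p$, which can exceed it by an arbitrarily large factor.

Their FR bound also adapts to $Q:=\max_{i\ne j}W_{ij}W_{ji}$. Appendix B.4 adds an early exit that gives $\mathbb E[T]=O(\log(k/\delta))$ whenever $Q\le3/16$. With this exit, our FR bound is at least as strong as theirs, up to constants, for every $Q$.

### 4.4 Information-theoretic Lower Bound

**Theorem 3 (Lower bounds for top-$m$ feedback).** *Let $0<\varepsilon\le\sqrt V/6$ and $0<\delta\le1/4$.*

*(a) If $q\le m/(8k)$, or if $m=k$ and $q\le1$, then for every $\alpha$,*
$$T^\star_{\alpha,m}(q)=\Omega\Big(\frac V{\varepsilon^2}\log\frac k\delta\Big).$$

*(b) If $\alpha\in\{1,2\}$, $m\le k-2$ and $q\le m/(20k)$, then*
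$$T^\star_{\alpha,m}(q)=\Omega\Big(\frac V{q^\alpha\varepsilon^2}\log\frac\ell\delta\Big).$$

*(c) If $m\le k-2$ and $q\le1/(20\ell)$, then*
$$T^\star_{4,m}(q)=\Omega\Big(\frac V{q^4\varepsilon^2}\log\frac1\delta\Big).$$

*Each bound holds even if the learner knows $\nu$ and knows $\mathbf u$ up to relabeling.*

The proof is in Appendix B.5. Since $\sum_iv_i=m$, no instance has $\min_iv_i>m/k$. The range in (b) is therefore the whole feasible range, up to a constant.

Together, Theorems 2 and 3 give the rate $\Theta(V\varepsilon^{-2}\log(k/\delta))$ for FR feedback in all three classes. Under the conditions of (b), they give
$$T^\star_{\alpha,m}(q)=\Theta\left(\frac V{\varepsilon^2}\Big(\frac1{q^\alpha}\log\frac{k-m+1}\delta+\log\frac k\delta\Big)\right).$$

## 5 Winner-Only Feedback

Let $m=1$ and $k\ge3$, so that $W_{ij}=P_i$ and $\ell=k$. For arbitrary noise, the bounds of Section 4 differ in their logarithms. We show that the lower bound gives the true rate.

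### 5.1 A Collective Resolution Bound

With the convention $\min\emptyset=\infty$, define the *margins*
$$g_i^-:=\min\{P_i-P_j:u_j\le u_i-\varepsilon\},\qquad g_i^+:=\min\{P_j-P_i:u_j\ge u_i+\varepsilon\}.$$
For $A\subseteq[k]$, write $P(A):=\sum_{i\in A}P_i$.

**Lemma 4 (Collective resolution bound).** *Let $\nu\in\mathcal N_4$ and $p>0$. Suppose that $P_i\ge p/2$ for all $i\in A$. Then, for either choice of sign,*
$$\sum_{i\in A}g_i^\pm\ \ge\ \eta\sqrt p\,P(A)^2.$$

The proof is in Appendix C.1. Lemma 1 bounds each margin below by a multiple of $\eta p^{5/2}$. Lemma 4 shows that the $r$-th smallest margin is at least a multiple of $r\eta p^{5/2}$. The reason is that most winning values lie in one bounded window, so a large set of items must produce many near-ties.

### 5.2 The Count-Rank Algorithm

**Stopping rule.** Run the pilot phase of Section 4.3. Then observe
$$n:=\big\lceil96\,\eta^{-2}\hat p^{-4}\log(10/\delta)\big\rceil$$
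further signals, and stop.

**Output recommendation.** Sort the items by decreasing number of wins in the last $n$ signals.

**Theorem 5 (Sample complexity upper bound for Count-Rank).** *Let $\varepsilon>0$ and $\delta\in(0,1)$. On every instance with $\nu\in\mathcal N_4$ and $p>0$, Count-Rank is $(\varepsilon,\delta)$-PAC and*
$$\mathbb E[T]=O\Big(\max\Big\{1,\frac V{\varepsilon^2}\Big\}\frac1{p^4}\log\frac2\delta\Big).$$

The proof is in Appendix C.2.

### 5.3 The Minimax Rates

Taking $m=1$ in Theorems 2 and 3 and using Theorem 5 gives our main result.

**Theorem 6 (Minimax rates for winner-only feedback).** *Let $k\ge3$, $0<\varepsilon\le\sqrt V/6$, $0<\delta\le1/4$ and $0<q\le1/(20k)$. Then*
$$T^\star_{1,1}(q)=\Theta\Big(\frac{V\log(k/\delta)}{q\,\varepsilon^2}\Big),\qquad T^\star_{2,1}(q)=\Theta\Big(\frac{V\log(k/\delta)}{q^2\varepsilon^2}\Big),\qquad T^\star_{4,1}(q)=\Theta\Big(\frac{V\log(1/\delta)}{q^4\varepsilon^2}\Big).$$

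The fourth power arises as follows. In the hard instance, two weak items win only through noise jumps of probability about $q$. The variance bound allows a jump to be spread over a length of about $\sqrt{V/q}$. The gap $\varepsilon$ affects the winner only if both items jump and land close together. Their winning probabilities therefore have order $q$, but differ by only about $\varepsilon q^{5/2}/\sqrt V$.

No algorithm attains all three rates without being told the class. Indeed, the winning probabilities of this hard instance are positive, so they also arise from Gumbel noise of scale $\beta=\sqrt{6V}/\pi$ with utilities $\beta\log P_i$. An algorithm that is PAC for arbitrary noise must therefore pay $q^{-4}$ on some log-concave instance too.

## 6 Open Challenges

Two gaps remain, both for arbitrary noise with $2\le m\le k-2$. When $q\le1/(20\ell)$, our upper bound multiplies $q^{-4}$ by $\log(\ell/\delta)$, while our lower bound multiplies it by $\log(1/\delta)$. When $q$ is much larger than $1/\ell$, the construction in Theorem 3(c) does not apply, and we do not know the optimal exponent. We have also not studied learners that choose which items to display.

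## Appendix A. Related Works

**Comparison with Alovisetti et al. (2026).** This is the closest work. We take from it the problem, the accuracy criterion, the use of a resolution factor, and the thresholded preference graph. The log-concave case of Lemma 7 follows their argument through the median and monotone hazard rates.

**Choice probabilities in general RUMs.** The fact that i.i.d. noise orders winning probabilities like utilities goes back to Manski (1975). Saha and Gopalan (2020) bound ratios of winning probabilities by conditioning on the best competing value, a step we also use. They study best-item identification with chosen subsets, and their algorithm takes a distribution-specific constant as input. Our bound on near-ties is a truncated, finite-scale analogue of the lower bound on $\int f^2$ in terms of the variance, due to Hodges and Lehmann (1956).

**Algorithms.** Extracting pairwise outcomes from a list is known as rank-breaking (Azari Soufiani et al., 2014). Shah and Wainwright (2018) and Nguyen (2022) analyze ranking by win counts. Their general guarantees are stated in terms of gaps between win probabilities, which are the quantities that Lemmas 1 and 4 control. Our pilot phase combines inverse sampling (Cacoullos and Sobel, 1966) with the two-stage design of Stein (1945).

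**Lower bounds.** We use the change-of-measure lemma of Kaufmann et al. (2016). Saha and Gopalan (2019) obtain a $\log k$ factor for Plackett–Luce ranking by spreading the error probability over many alternatives. Lemma 9 uses the same idea.

## Appendix B. Technical Results and Proofs for Section 4

In the proofs of Lemmas 1 and 4 and of the upper bounds, we assume $\varepsilon\le\sqrt V$. This loses nothing, because replacing $\varepsilon$ by $\min\{\varepsilon,\sqrt V\}$ leaves $\eta$ unchanged and strengthens the claims. We write
$$\kappa:=\varepsilon/\sqrt V=100\eta\le1.$$

### B.1 The Resolution Bound

**Lemma 7.** *Let $\nu\in\mathcal N_\alpha$ with $\alpha\in\{1,2\}$, and put $\mu(x):=\min\{F(x),1-F(x)\}$. Then*
$$f(x)\ge\frac{(2\mu(x))^{(\alpha+1)/2}}{16\sqrt V}.$$

*Proof.* Assume $\mu:=\mu(x)>0$. If $f$ is unimodal, then $f\le f(x)$ on one of the two half-lines ending at $x$. That half-line has mass at least $\mu$. Let $R=\sqrt{2V/\mu}$. By Chebyshev's inequality, its intersection with $[-R,R]$ has mass at least $\mu/2$. Hence $2Rf(x)\ge\mu/2$, which is the claim for $\alpha=2$.

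If $f$ is log-concave, the bound just proved gives $f(z_0)\ge1/(16\sqrt V)$ at the median $z_0$. On the interior of the support, $f/F$ is non-increasing and $f/(1-F)$ is non-decreasing (Bagnoli and Bergstrom, 2005). Therefore $f(x)\ge2\mu(x)f(z_0)$. ∎

*Proof of Lemma 1.* Let $t:=u_i-u_j\ge0$. After exchanging $N_i$ and $N_j$, the new value of $i$ is at least the old value of $j$, and the new value of $j$ is at most the old value of $i$. So if $j$ was listed before the exchange, then $i$ is listed after it. This proves $v_i\ge v_j$.

Let $M$ be the $m$-th largest value among the other $k-2$ items, with $M=-\infty$ if $m\ge k-1$. Put $Z:=M-u_i$. Let $X,Y\sim\nu$ be independent of each other and of $Z$. Since $W_{ij}=\mathbb P[U_i>\max\{U_j,M\}]$, we have
$$W_{ij}=\mathbb P[X>\max\{Y-t,Z\}],\qquad W_{ji}=\mathbb P[X>\max\{Y,Z\}+t].$$
The second event is contained in the first, so
$$W_{ij}-W_{ji}=\mathbb P\big[\max\{Y-t,Z\}<X\le\max\{Y,Z\}+t\big]\ge0.\tag{2}$$

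Now let $t\ge\varepsilon$. Write $D(z)$ for the probability in (2) given $Z=z$, and set $b=b(z):=1-F(z)$ and $\beta:=(\alpha+1)/2$. We claim that
$$D(z)\ge\eta\,(2b)^\beta.\tag{3}$$
We may assume $b>0$.

*Case 1: $\alpha=4$ or $b\ge1/2$.* Let $R=\sqrt{2V/b}$. By Chebyshev's inequality, $(z,\infty)\cap[-R,R]$ has mass at least $b/2$. Cover $[-R,R]$ by disjoint half-open intervals $c$ of length $\varepsilon$. The number of intervals needed is
$$J\le\frac{2R}\varepsilon+1\le\frac4{\kappa\sqrt b}.$$
The event in (2) contains $\{|X-Y|<\varepsilon,\ X>z\}$. By the Cauchy–Schwarz inequality,
$$D(z)\ge\sum_c\nu\big(c\cap(z,\infty)\big)^2\ge\frac{b^2}{4J}\ge\frac{\kappa\,b^{5/2}}{16}\ge\eta\,(2b)^{5/2},$$
where the last step uses $16\cdot2^{5/2}<100$. This gives (3), since either $\beta=5/2$ or $2b\ge1$.

*Case 2: $\alpha\in\{1,2\}$ and $b<1/2$.* Let $I=(z,z+\varepsilon]$. The event in (2) contains $\{Y\le z,\ X\in I\}$, so $D(z)\ge\nu(I)/2$. If $\nu(I)\ge b/2$, then $D(z)\ge b/4$ and (3) holds. Otherwise $\mu(x)\ge b/2$ for all $x\in I$, and Lemma 7 gives
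$$D(z)\ge\frac{\kappa\,b^\beta}{32}\ge\eta\,(2b)^\beta,$$
because $32\cdot2^{3/2}<100$. This proves (3).

Finally,
$$p_{ij}\le\mathbb P[U_i>M]+\mathbb P[U_j>M]\le2\,\mathbb P[U_i>M]=\mathbb E[2b(Z)].$$
Since $\beta\ge1$, Jensen's inequality and (3) give $W_{ij}-W_{ji}=\mathbb E[D(Z)]\ge\eta\,p_{ij}^\beta$. ∎

### B.2 The Pilot Phase

**Lemma 8.** *We have $\mathbb P[\hat p>p]\le\delta/2$ and $\mathbb E[\tau]=O(h/p)$. Moreover, $\mathbb E[\hat p^{-\alpha}]=O(p^{-\alpha})$ for $\alpha\in\{1,2,4\}$.*

*Proof.* Fix a pair with $p_{ij}=p$. If $\hat p>p$, this pair is revealed at least $h$ times in the first $n_0=\lfloor h/(2p)\rfloor$ rounds. Apply Lemma 10(a) with $\bar a=h/(2n_0)\ge p$ and $x=1$. This bounds the probability by $e^{-h/6}\le\delta/2$.

For the moments, note that each round leaves exactly $\binom{k-m}2$ pairs unrevealed. After $h$ rounds, the number of pairs with fewer than $h$ revelations is thus at most $h\ell^2\le e^{2h}$.

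Condition on these $h$ rounds and let $y\ge48$. By Lemma 10(a) with $x=1/2$, a given pair is revealed fewer than $h$ times in the next $\lceil yh/p\rceil$ rounds with probability at most $e^{-yh/12}$. Since $h+\lceil yh/p\rceil\le(y+2)h/p$, we obtain
$$\mathbb P[p\tau/h>y+2]\le e^{2h-yh/12}\le e^{-y/24}.$$
The first four moments of $p\tau/h$ are therefore bounded by a universal constant. ∎

### B.3 Sample Complexity Upper Bound

*Proof of Theorem 2.* The bound on $\mathbb E[T]$ follows from (1) and Lemma 8. (When $\ell=1$ we have $p=1$, and the term $\log(k/\delta)$ dominates.)

For correctness, condition on a pilot phase with $\hat p\le p$. Then $n$ is fixed and the next $n$ signals are i.i.d. Put $\theta_{ij}:=(W_{ij}-W_{ji})/p_{ij}$. Call a pair *good* if
$$\frac{p_{ij}}2\le\frac{r_{ij}}n\le2p_{ij}\qquad\text{and}\qquad|\hat\theta_{ij}-\theta_{ij}|<\gamma_{ij}.$$

By Lemma 10(a), the first condition fails with probability at most $2e^{-np_{ij}/12}$. When it holds,
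$$\frac\eta{16}\,p_{ij}^{(\alpha-1)/2}\le\gamma_{ij}\le\frac\eta2\,p_{ij}^{(\alpha-1)/2}.\tag{4}$$
Given $r_{ij}$, the statistic $\hat\theta_{ij}$ is an average of $r_{ij}$ independent signs with mean $\theta_{ij}$. By Lemma 10(b) and (4), the pair fails to be good with probability at most
$$4\exp\big(-n\eta^2p_{ij}^\alpha/1024\big).$$

Since $\sum_{i<j}(1-p_{ij})=\binom{k-m}2$, at most $\ell^2$ pairs have $p_{ij}\le1/2$. Each of these has $p_{ij}\ge\hat p$, and every other pair has $p_{ij}^\alpha\ge1/16$. By (1), the probability that some pair is not good is at most
$$4\ell^2\cdot\frac\delta{16\ell^2}+4k^2\cdot\frac\delta{16k^2}=\frac\delta2.$$

Suppose that all pairs are good. An edge $i\to j$ implies $\theta_{ij}>0$, and hence $u_i>u_j$ by Lemma 1. So the graph is acyclic. If $u_i-u_j\ge\varepsilon$, then Lemma 1 and (4) give $\theta_{ij}\ge2\gamma_{ij}$, so the edge $i\to j$ is present. Every topological order is therefore $\varepsilon$-accurate. Adding $\mathbb P[\hat p>p]\le\delta/2$ completes the proof. ∎

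### B.4 An Early Exit for Full Rankings

Let $m=k$, and run Pair-Rank with confidence parameter $\delta/2$. Let $G_{ij}^t$ be the number of the first $t$ signals with $i$ ahead of $j$, minus the number with $j$ ahead of $i$. Exit early at time $t$ if
$$|G_{ij}^t|\ge t/4+2\log(k^2/\delta)\quad\text{for all }i\ne j.$$
In that case, order the items by the signs of the $G^t_{ij}$, or arbitrarily if these form a cycle.

If $u_i<u_j$, then $\exp(G_{ij}^t/2-t/8)$ is a non-negative supermartingale, because $W_{ij}\le1/2$ and $\cosh(1/2)\le e^{1/8}$. By the maximal inequality, it ever reaches $k^2/\delta$ with probability at most $\delta/k^2$. The exit thus adds at most $\delta/2$ to the error probability, and it never increases $T$.

If $Q\le3/16$, then $|W_{ij}-W_{ji}|\ge1/2$ for every pair. For $t\ge16\log(k^2/\delta)$, the exit threshold is at most $3t/8$. Lemma 10(b) gives $\mathbb P[T>t]\le k^2e^{-t/128}$ for these $t$, so $\mathbb E[T]=O(\log(k/\delta))$.

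### B.5 Information-theoretic Lower Bound

**Lemma 9.** *Let $\delta\le1/4$. Suppose that $(\nu,\mathbf u)$ has $r\ge1$ disjoint pairs of items, each with utility gap $\varepsilon$. Let $\mathsf P_0$ be the law of one signal, and let $\mathsf P_a$ be its law after the utilities of pair $a$ are exchanged. Assume $D_{\rm KL}(\mathsf P_0\|\mathsf P_a)\le K<\infty$ for all $a\in[r]$. Then every algorithm that is $(\varepsilon,\delta)$-PAC on these $r+1$ instances satisfies, on one of them,*
$$\mathbb E[T]\ge\frac{\log(r/\delta)}{4K}.$$

*Proof.* Transposing the labels of pair $a$ interchanges $\mathsf P_0$ and $\mathsf P_a$. Their divergence is therefore the same in both directions, and they are mutually absolutely continuous.

Let $E_a$ be the event that the output reverses pair $a$ relative to $\mathbf u$ and orders the other $r-1$ pairs as $\mathbf u$ does. These events are disjoint, and each is an error under $\mathbf u$. Hence $\mathbb P_0[E_a]\le\delta/r$ for some $a$, while $\mathbb P_a[E_a]\ge3/4$. Lemma 11 and the inequality $d(x,y)\ge x\log(1/y)-\log2$ give
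$$K\,\mathbb E_a[T]\ge\tfrac34\log(r/\delta)-\log2\ge\tfrac14\log(r/\delta).\qquad∎$$

*Proof of Theorem 3.* Put $s:=\sqrt V/6\ge\varepsilon$. We describe each noise distribution before centering, which does not affect the feedback. Relabeling preserves $\min_iv_i$, so it suffices to check this quantity on the base instance.

**(a)** Take the Laplace density $e^{-|x|/s}/(2s)$. It is log-concave and has variance $2s^2\le V$. Give $r=\lfloor k/2\rfloor$ items utility $\varepsilon$ and the others utility $0$.

Exchanging two utilities changes the density of $(U_1,\dots,U_k)$ by a factor of at most $e^{2\varepsilon/s}<8$. So the $v_i$ are within a factor $8$ of each other, and $\min_iv_i\ge m/(8k)$. If $m=k$, then every $v_i$ equals $1$.

A shift by $\varepsilon$ has divergence $e^{-\varepsilon/s}-1+\varepsilon/s\le\varepsilon^2/(2s^2)$. An exchange shifts two coordinates, so by data processing Lemma 9 applies with $K=\varepsilon^2/s^2$. Since $r\ge k/3$ and $\delta\le1/4$, we have $\log(r/\delta)\ge\frac12\log(k/\delta)$. This proves (a).

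**(b)** Set
$$w:=10q\le\frac m{2k},\qquad L:=s\log\frac1w,\qquad S:=s\,w^{-(\alpha-1)/2}\ge s.$$
Let $\xi_1,\xi_2$ be independent standard exponential variables, and let $\nu$ be the law of
$$N=\min\{s\xi_1,L\}+S\xi_2\,\mathbf 1\{s\xi_1>L\}.$$
Its density is $e^{-x/s}/s$ on $[0,L)$ and $(w/S)e^{-(x-L)/S}$ on $[L,\infty)$. This density is unimodal. For $\alpha=1$ it is exponential, and hence log-concave. Also $\mathbb E[N^2]\le4s^2+4wS^2\le8s^2\le V$.

Give $m$ *strong* items utility $L$. Among the $k-m$ *weak* items, give $r=\lfloor(k-m)/2\rfloor$ utility $-\varepsilon$ and the others utility $0$. Call a weak item *active* if its value exceeds $L$. With $\lambda:=\varepsilon/S\le1$, this has probability $w$ or $w':=we^{-\lambda}$, according to its utility. In both cases, the excess of an active item over $L$ is exponential with mean $S$. All strong items exceed $L$, so inactive items are never listed.

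*Listing probabilities.* The hazard rate of $N$ is at least $1/S$ on $[0,\infty)$. Thus $N$ is stochastically dominated by an exponential variable with mean $S$. Replacing the noise of the strong items by such variables can only lower the chance that a weak item is listed.

After this replacement, the strong and active items have exchangeable values. If a weak item is active together with $B$ other weak items, it is listed with probability $m/(m+1+B)$. Since $\mathbb E[B]\le kw\le m/2$, Jensen's inequality gives, for every weak item $i$,
$$v_i\ge w'\,\frac m{m+1+kw}\ge\frac w{3e}\ge q.$$
By Lemma 1, the same bound holds for the strong items.

*Divergence.* The signal is a function of the activity indicators, the exponential excesses and the strong values, all of which can be generated independently. Exchanging a weak pair with gap $\varepsilon$ changes only the laws of two indicators. By data processing, the divergence is at most
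$$d(w,w')+d(w',w)=(w-w')\Big(\lambda+\log\frac{1-w'}{1-w}\Big)\le2w\lambda^2=\frac{72\,w^\alpha\varepsilon^2}V.$$
Here we used $w-w'\le w\lambda$ and $w\le1/2$. Since $r\ge\ell/4$, we have $\log(r/\delta)\ge\frac12\log(\ell/\delta)$. Lemma 9 now proves (b).

**(c)** Set $w:=10q\le1/(2\ell)$ and $S:=s/\sqrt w$. With probability $1-w$, let the noise be uniform on $[0,s]$. With probability $w$, let it *jump* and be uniform on $[4S,5S]$. Then $\mathbb E[N^2]\le26s^2\le V$. Assign utilities as follows.

| Items | Utility | Value without a jump lies in | Value with a jump lies in |
|---|---|---|---|
| $1$ and $2$ | $\varepsilon$ and $0$ | $[0,2S]$ | $[4S,6S]$ |
| $\ell-2\ge1$ middle items | $2S$ | $[2S,3S]$ | $[6S,7S]$ |
| $m-1$ top items | $7S$ | $[7S,8S]$ | $[11S,12S]$ |

The top items fill the first $m-1$ positions, in an order independent of all other values. The last position goes to the best of the remaining $\ell$ items. Item $1$ or $2$ takes it exactly when at least one of them jumps and no middle item does.

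Let $x\le2\varepsilon/S$ be the probability that two independent uniform variables on $[4S,5S]$ differ by less than $\varepsilon$. Then
$$v_1=(1-w)^{\ell-2}\Big(w(1-w)+w^2\,\frac{1+x}2\Big),\qquad v_2=(1-w)^{\ell-2}\Big(w(1-w)+w^2\,\frac{1-x}2\Big).$$
In particular, $v_2\ge w(1-w)^{\ell-1}\ge w/2\ge q$. Item $2$ has the lowest utility, so $\min_iv_i\ge q$ by Lemma 1.

Exchanging $u_1$ and $u_2$ swaps $v_1$ and $v_2$ in the law of the last position and changes nothing else. The divergence is therefore
$$(v_1-v_2)\log\frac{v_1}{v_2}\le\frac{(v_1-v_2)^2}{v_2}\le2w^3x^2\le\frac{288\,w^4\varepsilon^2}V.$$
Lemma 9 with $r=1$ proves (c).

Each construction uses one noise distribution and relabelings of one utility vector, which gives the final claim of the theorem. ∎

## Appendix C. Technical Results and Proofs for Section 5

### C.1 The Collective Resolution Bound

*Proof of Lemma 4.* We bound one sum of squares from below and from above.

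*Step 1: the lower bound.* Let $i^*$ be an item of largest utility. Put $R:=2\sqrt{V/p}$ and $I:=[u_{i^*}-R,\,u_{i^*}+R]$. If $i$ wins with a value outside $I$, then $N_{i^*}<-R$ or $N_i>R$. By Chebyshev's inequality, this has probability at most $\nu(\{|x|>R\})\le p/4$.

Cover $I$ by $J\le2R/\varepsilon+1\le5/(\kappa\sqrt p)$ disjoint half-open intervals $c$ of length $\varepsilon$. Define
$$a_i(c):=\mathbb P[i\text{ wins and }U_i\in c].$$
For $i\in A$, we have $\sum_ca_i(c)\ge P_i-p/4\ge P_i/2$. By the Cauchy–Schwarz inequality,
$$\Sigma:=\sum_c\Big(\sum_{i\in A}a_i(c)\Big)^2\ge\frac{P(A)^2}{4J}\ge5\eta\sqrt p\,P(A)^2.\tag{5}$$

*Step 2: the diagonal terms.* Suppose that $t=u_i-u_j\ge\varepsilon$, and let $X,Y,Z,M$ be as in (2). Let $o$ be either $i$ or $j$. Then
$$a_o(c)\le\mathbb P[u_o+X\in c,\ u_o+X>M]\qquad\text{and}\qquad a_o(c)\le\mathbb P[u_o+Y\in c].$$
Multiply these bounds and sum over $c$. By independence, the inequality $M-u_o\ge Z$, and (2),
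$$\sum_ca_o(c)^2\le\mathbb P[|X-Y|<\varepsilon,\ X>Z]\le P_i-P_j.$$
Minimizing over the other member of the pair gives, for every item $i$,
$$\sum_ca_i(c)^2\le\min\{g_i^-,g_i^+\}.\tag{6}$$

*Step 3: near-ties.* Let $C$ be the event that the two largest values differ by less than $\varepsilon$. Again suppose that $t=u_i-u_j\ge\varepsilon$.

If $C$ occurs and $i$ is first, then with $(X,Y)=(N_i,N_j)$,
$$\max\{Y-t,Z\}<X<\max\{Y-t,Z\}+\varepsilon.$$
If $C$ occurs and $j$ is second, then with $(X,Y)=(N_j,N_i)$,
$$X-t<\max\{Y,Z\}<X-t+\varepsilon\le X.$$
Each of these implies the event in (2), so each has probability at most $P_i-P_j$. It follows that, for every item $i$,
$$\mathbb P[C,\ i\text{ is first}]\le g_i^-,\qquad\mathbb P[C,\ i\text{ is second}]\le g_i^+.\tag{7}$$

*Step 4: the off-diagonal terms.* Let $i\ne j$ be any two items, and let $H$ be the distribution function of the largest of the other $k-2$ values. Then $a_i(c)\le\mathbb E[\mathbf 1\{U_i\in c\}H(U_i)]$, and likewise for $j$. By independence and the inequality $H(x)H(y)\le H(\min\{x,y\})$,
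$$a_i(c)\,a_j(c)\le\mathbb P[U_i,U_j\in c\text{ and these are the two largest values}].$$
Sum over $c$ and over ordered pairs of distinct items in $A$. Using (7), we get
$$\sum_c\ \sum_{i,j\in A,\ i\ne j}a_i(c)\,a_j(c)\le2\,\mathbb P[C,\text{ the first two items lie in }A]\le2\sum_{i\in A}g_i^\pm.\tag{8}$$

By (6) and (8), $\Sigma\le3\sum_{i\in A}g_i^\pm$. Together with (5), this proves the lemma. ∎

### C.2 Sample Complexity Upper Bound

*Proof of Theorem 5.* Since $p$ is the sum of the two smallest winning probabilities, $k\le2/p$. By Lemma 8, the pilot phase has expected length
$$O\big(p^{-1}\log(k/\delta)\big)=O\big(p^{-2}\log(2/\delta)\big).$$
The same lemma bounds $\mathbb E[n]$, which gives the stated bound on $\mathbb E[T]$.

For correctness, condition on a pilot phase with $\hat p\le p$. Let $\hat P_i$ be the winning frequency of $i$ in the last $n$ signals, and define the events
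$$B_i^-:=\{\hat P_i\le P_i-g_i^-/2\},\qquad B_i^+:=\{\hat P_i\ge P_i+g_i^+/2\}.$$
If none of them occurs and $u_i-u_j\ge\varepsilon$, then $\hat P_i>(P_i+P_j)/2>\hat P_j$. It therefore suffices to show that their probabilities sum to at most $\delta/2$.

Fix a sign, and sort the items with $P_i\ge p/2$ by increasing $g_i^\pm/P_i$. Let $i$ be the $r$-th of them, and let $A$ consist of the first $r$. By Lemma 4,
$$\frac{g_i^\pm}{P_i}\,P(A)\ge\sum_{j\in A}g_j^\pm\ge\eta\sqrt p\,P(A)^2.$$
Since $rp/2\le P(A)\le1$, it follows that
$$g_i^\pm\ge2x_rP_i,\qquad\text{where }x_r:=r\eta p^{3/2}/4\le1.\tag{9}$$
Lemma 10(a) now gives
$$\mathbb P[B_i^\pm]\le\exp(-nx_r^2P_i/3)\le\exp(-nr^2\eta^2p^4/96)\le(\delta/10)^{r^2}.$$

At most one item $j_0$ has $P_{j_0}<p/2$. If it exists, it has the lowest utility by Lemma 1, so $B_{j_0}^-$ is empty. By (9),
$$g_{j_0}^+\ge\min_{i\ne j_0}g_i^-\ge x_1p.$$
Lemma 10(a) with $\bar a=p/2$ and $x=x_1$ then gives $\mathbb P[B_{j_0}^+]\le\delta/10$.

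The total probability is at most
$$2\sum_{r\ge1}(\delta/10)^{r^2}+\frac\delta{10}\le\frac{2\delta}9+\frac\delta{10}<\frac\delta2.$$
Adding $\mathbb P[\hat p>p]\le\delta/2$ completes the proof. ∎

## Appendix D. Auxiliary Results

The first lemma collects standard consequences of the inequalities of Bernstein and Hoeffding (Boucheron et al., 2013, Chapter 2).

**Lemma 10.** *(a) Let $B$ be binomial with parameters $n$ and $a$. Let $\bar a\ge a$ and $x\in(0,1]$. Each of the events $\{B/n\ge a+x\bar a\}$ and $\{B/n\le a-x\bar a\}$ has probability at most $\exp(-nx^2\bar a/3)$.*

*(b) If $\hat\theta$ is the average of $r$ independent $\{-1,1\}$-valued variables with mean $\theta$, then $\mathbb P[|\hat\theta-\theta|\ge\gamma]\le2\exp(-r\gamma^2/2)$ for every $\gamma>0$.*

The second is the one-armed case of Lemma 1 of Kaufmann et al. (2016).

**Lemma 11.** *Let the signals be i.i.d. from one of two mutually absolutely continuous laws $\mathsf P$ and $\mathsf Q$. Let $T$ be an almost surely finite stopping time, and let $E$ be an event determined by the first $T$ signals. Then*
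$$\mathbb E_{\mathsf P}[T]\,D_{\rm KL}(\mathsf P\|\mathsf Q)\ \ge\ d\big(\mathbb P_{\mathsf P}[E],\mathbb P_{\mathsf Q}[E]\big).$$
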